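# A conjugate gradient method with sufficient descent and trust region properties can be polynomially slower than the proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method NCG of Abdollahi and Fatemi minimizes a convex function through its Moreau-Yosida regularization. It has a descent parameter $c$ and a safeguard parameter $\gamma$, and we show that both enter the exponent of its dimension-free convergence rate. There is an absolute constant $C_0$ with the following property. If $p=C_0\gamma\sqrt c<1$ and the regularization parameter $\lambda$ is small enough, then for every $N$ there is a piecewise linear convex function of $O(\log N)$ variables on which the error of NCG has order $R^2/(\lambda k^p)$ for $1\le k\le N$. Here $R$ is the initial distance to a minimizer. For $\gamma=c=0.02$ and small $\lambda$ one can take $p=1/8$, whereas the proximal point method has exponent $1$. For $c\le1/2$ and a fixed Armijo constant, the order $\gamma\sqrt c$ of the exponent is sharp. For $c<1/2$, replacing negative conjugate gradient parameters by zero restores the rate $O(R^2/k)$.

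*Keywords:* Conjugate gradient method, nonsmooth optimization, Moreau-Yosida regularization, lower bound.

*AMS Subject Classification 2010:* 90C25, 90C60, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is convex, possibly nonsmooth, and has a minimizer $x^*$. One approach is to apply a conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1}$$

to the Moreau-Yosida regularization $F$ of $f$, with $g_k=\nabla F(x_k)$; see [1, 13].

The method NCG of Abdollahi and Fatemi [1] is of this kind. Its parameter $\beta_k$ is a safeguarded form of Fatemi's [5], which is related to that of Hager and Zhang [8]. Its directions satisfy a sufficient descent condition and lie in a trust region. It is proved in [1] that $\liminf\|g_k\|=0$ when the initial level set is bounded, but no rate is given.

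The natural benchmark is the proximal point method $x_{k+1}=x_k-\lambda g_k$, which uses the same oracle. With $R=\|x_0-x^*\|$, its error is at most $R^2/(2\lambda k)$ in every dimension [7]. Since NCG is meant for large problems, we ask whether the result of [1] can be improved to a bound of this type. Let $p^*$ be the supremum of the exponents $p$ for which NCG satisfies

$$F(x_k)-\min F\le CR^2k^{-p}$$

for all $n$, $f$, $x_0$ and $k\ge1$, with $C$ depending only on $p$ and the parameters of the method.

Several negative results on related methods are known. Powell [11] showed that the Polak-Ribière method can cycle on a nonconvex function. His example led to the truncation $\max\{\beta_k,0\}$ analyzed by Gilbert and Nocedal [6]. Bolte and Pauwels [2] constructed smooth convex functions on which the iterates of several classical methods fail to converge. Closest to our question, Das Gupta, Freund, Sun and Taylor [4] found strongly convex examples on which the Polak-Ribière-Polyak and Fletcher-Reeves methods with exact line search do no better than steepest descent. In the positive direction, Karimi and Vavasis [9] obtained the optimal convex rate by combining conjugate gradient steps with accelerated ones. We know of no published convex example in which a conjugate gradient formula with sufficient descent, a trust region bound and Armijo backtracking loses a power of $k$ against the gradient method.

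Our results are as follows.

- If $C_0\gamma\sqrt c<1$ and $\lambda$ is small enough, then $p^*\le C_0\gamma\sqrt c$. The examples are piecewise linear and have bounded level sets. The slow phase lasts for a number of iterations exponential in the dimension.
- For $\gamma=c=0.02$, the values used in [1], and small $\lambda$, we have $p^*\le1/8$.
- If $\gamma\sqrt c\le1/2$, then $p^*\ge\sigma(1-\sqrt c)\gamma\sqrt c$ for every $\lambda$, where $\sigma$ is the Armijo constant.
- If $c<1/2$ and $\beta_k$ is replaced by $\max\{\beta_k,0\}$, the error is $O(R^2/k)$ in every dimension.

The examples make NCG follow a curve on which $F$ decreases slowly while the distance to $x^*$ grows. Every gradient pulls the direction off this curve. Two negative values of $\beta_k$ in each block of four iterations cancel the pull.

Section 2 recalls the method. Section 3 constructs the block and the curve. Section 4 proves the bounds, and Section 5 evaluates them for the parameter values of [1].

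## 2 A brief review

For $\lambda>0$, the regularization

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}$$

is convex and has a $(1/\lambda)$-Lipschitz gradient. It satisfies $F\le f$ and has the same minimizers and minimum value as $f$; see [10]. The optimality condition for $z$ gives

$$g\in\partial f(x-\lambda g)\ \Longrightarrow\ \nabla F(x)=g,\quad F(x)=f(x-\lambda g)+\tfrac\lambda2\|g\|^2. \tag{2}$$

If $f$ lies above an affine function with gradient $g$, then $F$ lies above that function minus $\frac\lambda2\|g\|^2$.

NCG has parameters $\lambda,\gamma,\delta,t>0$ and $c,\sigma\in(0,1)$. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$\theta=\frac1{4c},\qquad \tau=\frac t{1+t^2},\qquad \kappa=2\sqrt c,\qquad h=\kappa\gamma .$$

**Algorithm 1** (NCG [1]). Run (1), taking for $\alpha_k$ the largest of $\delta,\delta/2,\delta/4,\dots$ that satisfies

$$F(x_k+\alpha_kd_k)-F(x_k)\le\sigma\alpha_kg_k^Td_k, \tag{3}$$

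and taking

$$\beta_k=\Big(y_k-\theta\|y_k\|^2\frac{d_k}{T_k}-\tau s_k\Big)^T\frac{g_{k+1}}{T_k}, \tag{4}$$

$$T_k=\max\Big\{\gamma\|d_k\|\|y_k\|,\ \|d_k\|\|s_k\|,\ |d_k^Ty_k|,\ \frac{\theta\|y_k\|^2d_k^Tg_{k+1}}{(y_k-\tau s_k)^Tg_{k+1}}\Big\}. \tag{5}$$

As in [1], $F$ and $\nabla F$ are evaluated exactly. We let the method run while $g_k\ne0$. The last entry of (5) is omitted if its denominator vanishes, which never happens in our examples. Note that $\beta_k$ is unchanged when all vectors are multiplied by the same positive number.

Lemmas 1 and 2 of [1] state that

$$g_k^Td_k\le-(1-c)\|g_k\|^2,\qquad \|d_k\|\le\Gamma\|g_k\|,\qquad \Gamma=2+\frac1\gamma+\frac1{4c\gamma^2}. \tag{6}$$

Lipschitz continuity of $\nabla F$ then gives $\alpha_k\ge\min\{\delta,\lambda(1-\sigma)(1-c)/\Gamma^2\}$. Hence

$$\|g_k\|^2+\|s_k\|^2\le C\big(F(x_k)-F(x_{k+1})\big), \tag{7}$$

where $C$ depends only on the parameters.

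We write $P\lesssim Q$, or $Q\gtrsim P$, if $P\le CQ$ for a positive constant $C$. We write $P\asymp Q$ if $P\lesssim Q\lesssim P$.

## 3 Preliminary results

For two gradients $g,g'$, a unit vector $u$ and a step length $\ell\ge0$, put $y=g'-g$ and

$$J=\max\{\gamma\|y\|,\ell,|u^Ty|\},\qquad A=(y-\tau\ell u)^Tg',\qquad b=\frac AJ-\frac{\theta\|y\|^2u^Tg'}{J^2}. \tag{8}$$

We first relate these quantities to NCG and bound the angle of its directions.

**Lemma 1.** *(i) If $(g,g',u,\ell)=(g_k,g_{k+1},d_k/\|d_k\|,\|s_k\|)$ and $Ab>0$, then $d_{k+1}=-g'+bu$.*

*(ii) Let $g'\neq0$, and define $b$ with any positive $J\ge\max\{\gamma\|y\|,\ell\}$. Then $d'=-g'+bu$ satisfies*

$$-g'^Td'\ge\chi\|g'\|\|d'\|>0,\qquad \chi=\frac{1-\sqrt c}{1+\frac12\sqrt{h^{-2}+1/2}}. \tag{9}$$

*In particular, every direction of NCG satisfies (9).*

*Proof.* (i) The maximum of the first three entries of (5) is $T=J\|d_k\|$. If $T'$ is the fourth entry, then $b=(A/J)(1-T'/T)$. So $Ab>0$ gives $T_k=T$ and $\beta_kd_k=bu$.

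(ii) By scaling, assume $\|g'\|=1$. Write $b=A_0-Mu^Tg'$, where

$$A_0=y^Tg'/J,\qquad M=\theta\|y\|^2/J^2+\tau\ell/J\le h^{-2}+1/2 .$$

We have $A_0^2\le4cM$. If $M=0$, then $d'=-g'$. Otherwise put $x=|b|/\sqrt M$. Then

$$-g'^Td'=1+\frac{b(b-A_0)}M\ge1+x^2-2\sqrt c\,x\ge(1-\sqrt c)(1+x^2),$$

while $\|d'\|\le1+x\sqrt M\le(1+x^2)(1+\frac12\sqrt M)$. □

Next we construct four iterations in $\mathbb R\times\mathbb R^2$, in the limiting case $\ell=0$, that begin and end with the direction $e_0=(1,0,0)$. Suppose that

$$g=(-1,w/h),\qquad g'=(-1,w'/h),\qquad u=\frac{\varepsilon(1,hz)}{\sqrt{1+h^2\|z\|^2}},\qquad \varepsilon=\pm1 .$$

We call $z$ the *slope* of the direction and $\varepsilon$ its *orientation*. Let $\hat y=(w'-w)/\|w'-w\|$ and

$$Q=\max\big\{\sqrt{1+h^2\|z\|^2},\ \kappa|z^T\hat y|\big\},\qquad B=\frac{\varepsilon\kappa\,\hat y^Tw'}Q+\frac{1-z^Tw'}{Q^2}. \tag{10}$$

Substitution in (8) gives $bu=h^{-2}B(1,hz)$, so

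$$h^2d'=\big(h^2+B,\ h(Bz-w')\big). \tag{11}$$

Here $A$ has the sign of $\hat y^Tw'$, and $b$ has the sign of $\varepsilon B$.

The construction uses one of the rows of Table 1. In both rows the unit vector $\omega$ has positive entries and $\omega^Tm>0$.

**Table 1: Data for the block.**

| Row | $W_1$ | $W_2$ | $m$ | $K$ | $\omega$ | $\bar r=W_2m_2/\lVert m\rVert^2$ |
|---|---|---|---|---|---|---|
| I | 20 | 20 | $(-3,1)$ | 40 | $(1,10)/\sqrt{101}$ | 2 |
| II | 100 | 1 | $(-1,1)$ | 4 | $(1,1000)/\sqrt{1000001}$ | 1/2 |

The gradients are $g^i=(-1,w^i/h)$ for $1\le i\le4$. The resulting directions are $d^i$, with slopes $z^i$. We take

$$w^1=(W_1,0),\qquad w^2=(0,W_2).$$

For a number $a$ with $|a-1|\le W_1^{-2}$, define $d^1$ by (11) with $z=0$, $w'=w^1$ and $B=1+\kappa aW_1$. The number $a$ will record the influence of the preceding gradient. Define $d^2$ by (10) and (11). Both directions have orientation $+1$. The slope $z^1$ is a negative multiple of $(1,0)$, and both entries of $z^2$ are negative.

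Put $\bar Q=\max\{\sqrt{1+h^2\|z^2\|^2},\kappa\|z^2\|\}$. We call a row *admissible* if $h\le1/4$ and, for every such $a$,

$$\bar r\,m^Tz^2-1>\frac{\bar Q^2\bar r}K,\qquad \underline r:=\frac1{m^Tz^2+\kappa\bar Q\|m\|}>Kh^2,\qquad \omega^T(z^2+Km)>0. \tag{12}$$

Assume that the row is admissible.

For the third gradient take $w^3=rm$ with $0\le r\le\bar r$, and let $B(r)$ be given by (10). The number $\hat y^Tw^3$ vanishes at both endpoints and is negative between them. So $B(r)+r/K$ is positive at $0$ and, by (12), negative at $\bar r$. Let $r$ be any zero of this function. Then

$$1=r\big(m^Tz^2+\kappa Q|\hat y^Tm|-Q^2/K\big),$$

so $r\ge\underline r$. By (11), $d^3$ has orientation $-1$ and slope

$$z^3=\frac{z^2+Km}{1-Kh^2/r},\qquad \|z^3\|\ge K\|m\|\ge4. \tag{13}$$

Lemma 1(ii) gives $(g^3)^Td^3<0$, which means $(w^3)^Tz^3>1$.

For the fourth gradient take $w^4=Bz^3$, where

$$0\le B\le\bar B:=\frac{1+(w^3)^Tz^3}{2\|z^3\|^2}\le\frac{\bar r}K\le1 .$$

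On this interval $(w^4-w^3)^Tz^3<0$. The number $B$ agrees with the value prescribed by (10) exactly when

$$\Phi(B):=B\Big(\|z^3\|^2+Q\big(Q-\kappa|\hat y^Tz^3|\big)\Big)-1=0. \tag{14}$$

Since $0\le Q(Q-\kappa|\hat y^Tz^3|)\le1+h^2\|z^3\|^2$, we have $\Phi(0)<0<\Phi(\bar B)$. Every zero satisfies

$$\frac1{1+(1+h^2)\|z^3\|^2}\le B\le\frac1{\|z^3\|^2}, \tag{15}$$

and gives $d^4=(1+B/h^2)e_0$. We call any family $(g^i,d^i)_{i=1}^4$ obtained in this way an *ideal block*.

**Lemma 2.** *For an admissible row, the ideal blocks form a compact set. In each of them, $Ab>0$ in the updates producing $d^2,d^3,d^4$, and*

$$h\|g^4\|<\tfrac12,\qquad (g^i)^Td^i<0,\qquad (g^{i'}-g^i)^Td^i>0\ \ (i<i'),\qquad (0,\omega)^Td^i<0\ \ (i\le3).$$

*Moreover, the minimum $\mu_*$ of $\omega^Tw^i/h$ over all ideal blocks and all $i$ is positive.*

*Proof.* The triples $(a,r,B)$ are the zeros of continuous functions on compact sets, which gives compactness. Both $A$ and $b$ are positive in the second update, and both are negative in the third and fourth. The bound on $g^4$ follows from (13) and (15).

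Descent is immediate for $i=1$ and follows from Lemma 1(ii) for $i\ge2$.

The sign of $(g^{i'}-g^i)^Td^i$ is that of $(w^{i'}-w^i)^Tz^i$ times the orientation of $d^i$. For $i=1$, the first entries of $w^2,w^3,w^4$ are nonpositive. For $i=2$, we have $(w^2)^Tz^2<0$, while $(w^3)^Tz^2$ and $(w^4)^Tz^2$ are positive because $m^Tz^2>0$. The case $i=3$ was noted before (14).

Finally, $\omega^Tz^1$ and $\omega^Tz^2$ are negative, while $\omega^Tz^3$ and $\omega^Tm$ are positive. This gives the last two assertions. □

**Lemma 3.** *There are absolute constants $h_0,m_0>0$ such that row I is admissible and $\mu_*\ge m_0/h$ whenever $h\le h_0$ and $0<c<1$.*

*Proof.* The slopes $z^1,z^2$ are continuous in $(h,\kappa,a)$, including at $h=0$ and for all $\kappa\in[0,2]$. At $h=0$ we have $\kappa\|z^1\|/\sqrt2<1$, so $Q=1$ in the second update. Thus $z^2=-(\zeta_1,\zeta_2)$, with

$$\zeta_1=\frac{20}{1+20\kappa a},\qquad \zeta_2=\frac{20}{1+20\kappa/\sqrt2}.$$

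We have $0.48\le\zeta_1\le20$, $\zeta_2\le\min\{20,\frac32\zeta_1\}$ and $\bar Q\le2$. Hence

$$\bar r\,m^Tz^2-1\ge0.44>0.2\ge\bar Q^2\bar r/K,\qquad \omega^T(z^2+Km)\ge60/\sqrt{101}.$$

So (12) holds at $h=0$. By compactness it holds with uniform margins for all small $h$. The bound $r\ge\underline r$, together with (13) and (15), then bounds each $\omega^Tw^i$ below by an absolute constant. □

The next lemma passes to positive step lengths. It also allows the last direction to be aimed exactly at a prescribed curve.

**Lemma 4.** *Fix an admissible row. For every $\eta>0$ there is $\eta'>0$ such that the following holds in every Euclidean space containing $\mathbb R^3$.*

*Suppose that a step of length at most $\eta'$ is taken in a unit direction $u$ with $\|u-e_0\|\le\eta'$. Suppose that the gradient $g^0$ at its starting point satisfies $h\|g^0\|\le1$ and $|e_0^Tg^0|\le3$. Let the next three step sizes be given numbers in $(0,\eta']$.*

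*Then the next gradients $g^1,g^2,g^3$ can be chosen with the following property. For every continuous map $d(\cdot)$ on $[1,1+h^{-2}]$ with $\|d(D)-De_0\|\le\eta'$, there are $D$ and $g^4$ such that the directions given by (1), (4), (5) satisfy $d^4=d(D)$. Moreover, $e_0^Tg^i=-1$ for $1\le i\le4$, and all $g^i,d^i$ are within $\eta$ of those of an ideal block.*

*Proof.* Take $g^1=(-1,w^1/h)$, $y=g^1-g^0$ and $a=h\,y^Tg^1/(W_1\|y\|)$. Since

$$\sqrt{\|g^1\|^2-\|g^0\|^2}\le y^Tg^1/\|y\|\le\|g^1\|,$$

we have $|a-1|\le W_1^{-2}$. Also $\gamma\|y\|\ge(W_1-1)/\kappa>4\ge|e_0^Ty|$. So for $u=e_0$ and $\ell=0$, formula (8) gives $A>0$ and $h^2b=1+\kappa aW_1$, as in the ideal block.

Take $g^2$ and $g^3$ from an ideal block with this $a$. The functions in (8) are uniformly continuous on bounded sets where $\|y\|$ is bounded away from zero, independently of the dimension. By Lemmas 1(i) and 2, the first three directions therefore tend uniformly to the ideal ones as $\eta'\to0$.

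Let $u^3$ be the actual third unit direction, and set

$$b(D)=\frac{e_0^Td(D)-1}{e_0^Tu^3},\qquad g^4(D)=-d(D)+b(D)u^3 .$$

Then $e_0^Tg^4(D)=-1$. For $D=1+B/h^2$ with $0\le B\le\bar B$, the vector $g^4(D)$ tends uniformly to $(-1,Bz^3/h)$.

Subtract from $b(D)$ the value (8) computed with $g^3$, $g^4(D)$, $u^3$ and the actual step length. The difference is continuous in $D$ and tends uniformly to

$$-\frac{\sqrt{1+h^2\|z^3\|^2}}{h^2Q^2}\,\Phi(B).$$

For small $\eta'$ it changes sign, so it has a zero. At this zero $\Phi(B)$ is small, and by compactness the whole family is close to an ideal block. In particular $Ab>0$ in the fourth update, and Lemma 1(i) gives $d^4=d(D)$. □

The last ingredient is the curve. Given $0<p<1$, put

$$\rho=\sqrt{\frac{1-p}{1+p}},\qquad \nu=\frac1\rho-\rho,\qquad \phi(\xi)=e^{-\nu\xi},$$

so that $p=\nu/(\nu+2\rho)$.

**Lemma 5.** *Let $\mu>0$ and $(1+\mu^2)^{-1/2}<p<1$. There is a smooth curve $X:[0,\infty)\to\ell^2$, with unit tangent $U$ and a unit normal field $V$, with the following properties. Here $v=\nu\phi/\|X'\|$, $q=\min\{(\xi'-\xi)^2,1\}$, and the constants do not depend on $\xi,\xi'\ge0$.*

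*(i) $\|X(\xi)\|\asymp\|X'(\xi)\|\asymp e^{\rho\xi}$ and $\|X''(\xi)\|\lesssim e^{\rho\xi}$.*

*(ii) The vectors $X(\xi),U(\xi),V(\xi)$ lie in a subspace $H_\xi$ that increases with $\xi$ and has dimension $O(1+\xi)$. For $w\in H_{\xi+1}$, the number $w^TX(\xi')$ is $O(\|w\|e^{\rho\xi})$ and tends to $0$ as $\xi'\to\infty$. If also $w\perp U(\xi)$, then*

$$|w^T(X(\xi')-X(\xi))|\lesssim\|w\|e^{\rho\xi}q .$$

*(iii) $V(\xi)^T(X(\xi)-X(\xi'))\gtrsim e^{\rho\xi}q$.*

*(iv) $\phi(\xi')-\phi(\xi)-v(\xi)\big(\mu V(\xi)-U(\xi)\big)^T(X(\xi')-X(\xi))\gtrsim\phi(\xi)q$.*

*(v) $\phi(\xi')-1+2v(0)U(0)^T(X(\xi')-X(0))\ge0$.*

*Proof.* We start with a Gaussian curve, then localize it, and finally modify its beginning.

Let $\psi(x)=(2/\pi)^{1/4}e^{-x^2}$ and $\Psi(\xi)=\psi(\xi-\cdot)\in L^2(\mathbb R)$. The vectors $\Psi(\xi),\Psi'(\xi)$ are orthonormal. With $\zeta=\xi'-\xi$,

$$\Psi(\xi)^T\Psi(\xi')=e^{-\zeta^2/2},\qquad \Psi'(\xi)^T\Psi(\xi')=\zeta e^{-\zeta^2/2}.$$

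Take $X=e^{\rho\xi}\Psi$. Let $V$ be the unit vector in $\operatorname{span}\{X,X'\}$ with $V\perp X'$ and $V^TX>0$. Then

$$U=\frac{\rho\Psi+\Psi'}{\sqrt{1+\rho^2}},\qquad V=\frac{\Psi-\rho\Psi'}{\sqrt{1+\rho^2}},\qquad Z:=v\Big(\frac2\nu V-U\Big)=e^{-\xi/\rho}\Big(\Psi-\frac{\Psi'}\rho\Big).$$

Since $(1-x)e^x\le1$,

$$Z(\xi)^TX(\xi')=\phi(\xi')(1-\zeta/\rho)e^{\zeta/\rho-\zeta^2/2}\le\phi(\xi'),\qquad V(\xi)^TX(\xi')\le\frac{e^{\rho\xi-\zeta^2/2}}{\sqrt{1+\rho^2}},$$

with equality at $\zeta=0$. The second inequality gives (iii). The hypothesis on $p$ says that $\mu>2/\nu$, so the two inequalities together give (iv).

Now multiply $\psi$ by a wide smooth cutoff. Replace $\Psi(\xi)$ by the sequence $(\sqrt\Delta\,\psi(\xi-i\Delta))_{i\in\mathbb Z}$ with a small mesh $\Delta$, and define $X,U,V,v$ by the same rules. Consider the functions

$$e^{-2\rho\xi}X(\xi)^TX(\xi+\zeta),\qquad e^{-2\rho\xi}X'(\xi)^TX(\xi+\zeta)$$

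and their first two derivatives in $\zeta$. They change arbitrarily little, uniformly in $\xi$ and $\zeta$. For the cutoff this follows from the Cauchy-Schwarz inequality, because the functions $e^{\pm\rho x}\psi^{(i)}(x)$, $i\le2$, change little in $L^2$. For the mesh it is uniform convergence of Riemann sums of smooth functions with bounded support.

These functions determine the left sides of (iii) and (iv), divided by $e^{\rho\xi}$ and $\phi(\xi)$ respectively. For both curves, those left sides vanish with their first derivatives at $\zeta=0$. They therefore change by an arbitrarily small multiple of $q$, and (iii) and (iv) persist. We mark the objects belonging to the localized curve by a tilde.

Finally, adjoin a new unit coordinate vector $e_*$, and put $X=\tilde X-L\phi e_*$ and $V=\tilde V$. Property (iii) is unaffected. With $\varpi=1/(1+L^2\tilde v^2)$ we have

$$vU=\varpi\tilde v\tilde U+(1-\varpi)e_*/L,\qquad v=\sqrt\varpi\,\tilde v\ge\varpi\tilde v .$$

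So the left side of (iv) is at least $\varpi$ times its former value, and $\varpi$ is bounded away from zero on $[0,\infty)$. The left side of (v) equals

$$(1-2\varpi(0))(1-\phi(\xi'))+2\varpi(0)\tilde v(0)\tilde U(0)^T(\tilde X(\xi')-\tilde X(0)).$$

The last inner product is $O(\min\{\xi',1\})=O(1-\phi(\xi'))$. Thus (v) holds for large $L$.

Property (i) is clear. Let $H_\xi$ be spanned by $e_*$ and the coordinates used by $\tilde X,\tilde X'$ on $[0,\xi]$. Then $\tilde X(\xi')\perp H_{\xi+1}$ once $\xi'-\xi$ exceeds a constant. This gives (ii), with Taylor's formula used for $|\xi'-\xi|\le1$. □

By (i), $U$ and $\log v$ are Lipschitz. By (ii), the inequalities in (ii)–(v) also hold for $\xi'=\infty$, if we set $X(\infty)=0$, $\phi(\infty)=0$ and $q=1$.

## 4 Global convergence rate

We can now prove the main result.

**Theorem 1.** *Fix $\gamma,\delta,t>0$ and $c,\sigma\in(0,1)$. Suppose that a row of Table 1 is admissible and that $(1+\mu_*^2)^{-1/2}<p<1$. These conditions hold if $C_0\gamma\sqrt c\le p<1$, where $C_0$ is an absolute constant.*

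*Then there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and $N\ge2$, there are a coercive piecewise linear convex function $f$ on $\mathbb R^n$ with $n=O(\log N)$, a minimizer $x^*$, and a starting point $x_0$ at distance $R>0$ from it, such that NCG satisfies*

$$F(x_k)-\min F\asymp\frac{R^2}{\lambda(k+1)^p},\qquad \|g_k\|\asymp\frac R{\lambda(k+1)^{(1+p)/2}},\qquad \|x_k-x^*\|\asymp R(k+1)^{(1-p)/2}$$

*for $0\le k\le N$. The constants do not depend on $k$, $N$ or $\lambda$.*

*Proof.* The assertion about $C_0$ follows from Lemma 3, with $C_0=2/\min\{h_0,m_0\}$. For the rest, we prescribe iterates, gradients and values, and then construct $f$ from them.

*Step 1: Constants.* Choose $0<\mu<\mu_*$ with $p>(1+\mu^2)^{-1/2}$, and take the curve of Lemma 5. Choose $\iota>0$ with $\sqrt{1-2\iota^2}\,\mu_*\ge\mu$. By Lemma 2, there is $\sigma'\in(\max\{\sigma,7/8\},1)$ such that every family close enough to an ideal block satisfies

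$$\|g^i\|+\|d^i\|\lesssim1,\quad h\|g^4\|\le\tfrac12,\quad -(g^i)^Td^i\gtrsim1,\quad (g^{i'}-\sigma'g^i)^Td^i\gtrsim1\ \ (i<i'). \tag{16}$$

We fix a small $\eta$, then $\eta'$ from Lemma 4, and then a small negative power of two $\vartheta$. Until Step 6, implied constants do not depend on $\eta,\vartheta,\lambda,N$ or the indices.

Put $\lambda_0=\vartheta^{10}\min\{\delta,\vartheta/2\}$. For $\lambda\le\lambda_0$ choose $\alpha\in\{\delta,\delta/2,\dots\}$ with

$$\lambda\le\vartheta^{10}\alpha<2\lambda .$$

Then $\alpha\le\vartheta$. Put $\Lambda=\vartheta^2/\alpha$.

Enlarge the space of the curve by an orthogonal summand containing unit vectors $E_0,\dots,E_{N+1}$ with pairwise inner products at most $1/2$. Dimension $O(\log N)$ suffices, by Hoeffding's inequality for random sign vectors. Add two further orthonormal directions $E$ and $E'$.

*Step 2: The trajectory.* We construct numbers $0=\xi_0<\xi_1<\cdots$ and, for $0\le j\le N$, a block of four points $x_j^i=x_{4j+i}$, $1\le i\le4$. Gradients, directions and values are indexed in the same way. Write

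$$v_j=\Lambda v(\xi_j),\qquad \ell_j=\alpha v_j=\vartheta^2v(\xi_j).$$

Lemma 5(i) gives

$$v_je^{\rho\xi_j}\asymp\Lambda\phi(\xi_j),\qquad v_j\lesssim v_0,\qquad \ell_j\lesssim\vartheta^2,\qquad \alpha v_j^2\lesssim\vartheta^2\Lambda\phi(\xi_j). \tag{17}$$

The first point of block $j$ and its value will be

$$x_j^1=X(\xi_j)+\vartheta\ell_jE_j,\qquad F_j^1=\Lambda\phi(\xi_j).$$

The initial data are

$$x_0=X(0)-2\ell_0U(0),\qquad g_0=-v_0(2U(0)+\vartheta E_0),\qquad F_0=\Lambda+\sigma'\alpha\|g_0\|^2 .$$

Thus $x_0-\alpha g_0=x_0^1$.

On reaching $x_j^1$, embed $\mathbb R^3$ isometrically as follows. Send $e_0$ to $U(\xi_j)$, send $(0,\omega)$ to

$$O_j=\sqrt{1-2\iota^2}\,V(\xi_j)+\iota E_j+\iota E',$$

and send a third orthonormal vector to $E$. Apply Lemma 4 in the sum of $H_{\xi_j+1}$ and the added directions, with all vectors divided by $v_j$. Use the step sizes $\vartheta^{i+1}\alpha$ for $i=1,2,3$, and set

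$$x_j^{i+1}=x_j^i+\vartheta^{i+1}\alpha d_j^i,\qquad F_j^{i+1}=F_j^i+\sigma'\vartheta^{i+1}\alpha(g_j^i)^Td_j^i. \tag{18}$$

As the map in Lemma 4 take

$$d(D)=\frac{X(\xi(D))+\vartheta^3v(\xi(D))E_{j+1}-x_j^4}{\ell_j},\qquad \xi(D)=\xi_j+\frac{D\ell_j}{\|X'(\xi_j)\|}. \tag{19}$$

Taylor's formula gives $d(D)=DU(\xi_j)+O(\vartheta)$, as required. With the resulting $D$, put $\xi_{j+1}=\xi(D)$. Then $x_j^4+\alpha d_j^4=x_{j+1}^1$ exactly.

The remaining hypotheses of Lemma 4 hold for $j=0$ by the choice of $g_0$. They pass from block $j$ to block $j+1$ by (16), because $\xi_{j+1}-\xi_j=O(\vartheta^2)$, $\alpha\le\vartheta$, and $U$ and $\log v$ are Lipschitz.

The prescribed values satisfy (3). For the initial step and the steps (18), this holds because $\sigma'>\sigma$. For the fourth step of a block, both $F_{j+1}^1-F_j^4$ and $\alpha(g_j^4)^Td_j^4$ equal $-\alpha v_j^2(D+O(\vartheta))$, where $D\ge1$. Since $\sigma<1$, (3) follows for small $\vartheta$.

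*Step 3: Convexity.* Add an index $*$ with $x_*=g_*=0$ and $F_*=0$. We claim that for $k\ne k'$,

$$G(k',k):=F_{k'}-F_k-g_k^T(x_{k'}-x_k)\gtrsim\vartheta^4\alpha\big(\|g_k\|^2+\|g_{k'}\|^2\big). \tag{20}$$

Suppose first that the two indices occupy positions $i<i'$ in block $j$. Up to $O(\vartheta^{i+2}\alpha v_j^2)$, the two values of $G$ are

$$-(1-\sigma')\vartheta^{i+1}\alpha(g_j^i)^Td_j^i\qquad\text{and}\qquad \vartheta^{i+1}\alpha(g_j^{i'}-\sigma'g_j^i)^Td_j^i .$$

So (16) gives (20).

Next let $k$ lie in block $j$ and $k'$ in block $j'\ne j$. By Lemma 4,

$$g_k=v_j\big(-U(\xi_j)+\mu'O_j+\mu''E+w\big),$$

where $\mu'\ge\mu_*$, $\|w\|\le\eta$ and $w\perp U(\xi_j)$. By (18),

$$G(k',k)=G_1+G_2+O\big(\vartheta^2\alpha\max\{v_j,v_{j'}\}^2\big),$$

where

$$G_1=\Lambda\phi(\xi_{j'})-\Lambda\phi(\xi_j)-g_k^T(X(\xi_{j'})-X(\xi_j)),\qquad G_2=\vartheta g_k^T(\ell_jE_j-\ell_{j'}E_{j'}).$$

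Let $q=\min\{(\xi_{j'}-\xi_j)^2,1\}$. For small $\eta$, Lemma 5(ii)–(iv) gives $G_1\gtrsim\Lambda\phi(\xi_j)q$. Lemma 5(ii) also gives $\Lambda\phi(\xi_{j'})\le G_1+O(\Lambda\phi(\xi_j))$. Hence

$$G_1\gtrsim\Lambda q\max\{\phi(\xi_j),\phi(\xi_{j'})\}. \tag{21}$$

If $v_{j'}\le\frac43v_j$, then for $\eta\le\iota\mu_*/10$ we have

$$G_2\ge\vartheta\iota\mu'v_j(0.9\,\ell_j-0.6\,\ell_{j'})\gtrsim\vartheta\alpha v_j^2,$$

which proves (20). Otherwise $q\gtrsim1$, since $\log v$ is Lipschitz. Then (17) and (21) give $G_1\gtrsim\vartheta^{-2}\alpha v_{j'}^2$, which dominates the other terms.

For $k$ in block $j$, the same estimate with $\xi'=\infty$ gives $G(*,k)\gtrsim\Lambda\phi(\xi_j)$. Also $G(k,*)=F_k\gtrsim\Lambda\phi(\xi_j)$ and $G(0,*)\ge\Lambda$. By (17), these bounds imply (20).

The other pairs involving $0$ remain. For $k'\ne0$, including $k'=*$, Lemma 5(v) gives

$$G(k',0)\ge(1-\sigma')\alpha\|g_0\|^2-O(\vartheta^2\alpha v_0^2).$$

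For $k$ in block $j$, with $G(1,1)=0$, we have

$$G(0,k)=G(1,k)+\sigma'\alpha\|g_0\|^2+\ell_0g_k^T(2U(0)+\vartheta E_0).$$

If $\xi_j$ is below a small constant, the last term is at least $-3\alpha v_0^2$, while the middle term is at least $3.5\,\alpha v_0^2$. Otherwise (21) gives $G(1,k)\gtrsim\Lambda$, which dominates the last term. This completes the proof of (20).

Since $\lambda\le\vartheta^{10}\alpha$, we obtain

$$G(k',k)\ge\tfrac\lambda2\|g_k-g_{k'}\|^2. \tag{22}$$

These are the smooth convex interpolation inequalities of Taylor, Hendrickx and Glineur [12].

*Step 4: Separating the longer trial steps.* Put $S_j=O_j-2E'/\iota$. We claim that for every index $k$ outside block $j$,

$$S_j^T(x_j^1-x_k)\gtrsim\vartheta(\ell_j+\alpha\|g_k\|). \tag{23}$$

If $k$ lies in block $j'$, Lemma 5(iii) bounds the left side below by

$$q/C+\iota\vartheta(\ell_j-\ell_{j'}/2)-O(\vartheta^2\ell_{j'}).$$

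This gives (23) when $\ell_{j'}\le\frac43\ell_j$. Otherwise $q\gtrsim1$, and (23) follows from (17).

For $k=0$ the same lower bound holds with $j'=0$. Indeed, the extra term $\ell_0V(\xi_j)^TU(0)$ is $O(\ell_0\sqrt q)$, which is absorbed by $q/(2C)+O(\ell_0^2)$. For $k=*$ use Lemma 5(iii) with $\xi'=\infty$.

The projection of $S_j$ on the embedded $\mathbb R^3$ is $-O_j$. So Lemma 2 gives $S_j^Td_j^i\gtrsim v_j$ for $i\le3$, if $\eta$ is small. Thus $S_j^Tx$ increases along block $j$, and (23) implies

$$S_j^T(x_k-\lambda g_k-x_j^4)\le\vartheta^5\ell_j\qquad\text{for every }k,\text{ including }*. \tag{24}$$

On the other hand,

$$S_j^T(x_k+2s_k-x_j^4)\gtrsim\vartheta^4\ell_j\qquad\text{if }x_{k+1}\text{ lies in block }j. \tag{25}$$

For the step entering the block, this follows from (23) and $\|x_j^4-x_j^1\|\lesssim\vartheta^2\ell_j$. For the $i$th step inside the block, $S_j^Ts_k\gtrsim\vartheta^{i+1}\ell_j$, and the later steps inside it have total length $O(\vartheta^{i+2}\ell_j)$.

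*Step 5: The function.* On the span of all vectors used, define

$$\begin{aligned}f(x)={}&\max_k\Big\{F_k+g_k^T(x-x_k)+\tfrac\lambda2\|g_k\|^2\Big\}\\&+\max_j\ \vartheta^{-5}v_j\big(S_j^T(x-x_j^4)-\vartheta^5\ell_j\big)_++(\|x\|_\infty-L')_+ .\end{aligned} \tag{26}$$

The first maximum includes $k=*$, and $L'$ exceeds every $\|x_k-\lambda g_k\|$. This function is convex, piecewise linear, nonnegative and coercive.

At $x_k-\lambda g_k$, the last two terms vanish by (24) and the choice of $L'$. By (22), the $k$th affine function attains the first maximum there. So (2) gives $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$. In particular, $x^*=0$ is a minimizer and $\min F=0$.

Suppose that $x_{k+1}$ lies in block $j$. The function $f$ lies above the sum of the $k$th affine function in the first term and the $j$th affine function in the second. With (25), this gives

$$\begin{aligned}F(x_k+2s_k)-F_k&\ge2g_k^Ts_k+\Big(\frac1{C\vartheta}-1\Big)\alpha v_j^2-\frac\lambda2\|g_k+\vartheta^{-5}v_jS_j\|^2\\&\ge\Big(\frac1{C\vartheta}-O(1)\Big)\alpha v_j^2>0.\end{aligned}$$

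By convexity, all trial steps longer than the prescribed one are rejected. The prescribed step size belongs to $\{\delta,\delta/2,\dots\}$ and is accepted by Step 2. By induction, NCG generates the prescribed trajectory.

*Step 6: The rate.* From (19) and Lemma 5(i),

$$\xi_{j+1}-\xi_j\asymp\vartheta^2e^{-(\nu+2\rho)\xi_j},\qquad\text{so}\qquad e^{(\nu+2\rho)\xi_j}\asymp1+\vartheta^2j .$$

Thus $\xi_{N+1}=O(\log N)$, and $n=O(\log N)$ by Lemma 5(ii).

Now regard $\vartheta$ as a constant, so that $R\asymp1$ and $\Lambda\asymp1/\lambda$. In block $j$ we have

$$F_k\asymp\Lambda e^{-\nu\xi_j},\qquad \|g_k\|\asymp\Lambda e^{-(\nu+\rho)\xi_j},\qquad \|x_k\|\asymp e^{\rho\xi_j}.$$

The three estimates follow from $p=\nu/(\nu+2\rho)$. □

**Remark 1.** These functions satisfy the three assumptions of [1]: $F$ has bounded level sets, is bounded below, and has bounded generalized Hessians. Since $f\ge F$, the lower bound also applies to $f(x_k)-\min f$. For parameters as in Theorem 1, any bound of the form $C_nR^2/k$ on $\mathbb R^n$ requires $C_n$ to grow at least exponentially in $n$.

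The next theorem shows that the exponent cannot be much smaller.

**Theorem 2.** *For all parameter values and every convex $f$ with a minimizer, NCG satisfies*

$$F(x_k)-\min F\le CR^2k^{-\sigma\chi}\qquad(k\ge1),$$

*where $\chi$ is given by (9) and $C$ depends only on the parameters.*

*Proof.* Put $\Delta_k=F(x_k)-\min F$, $e_k=x_k-x^*$ and $P=1/(\sigma\chi)-1$. We may assume $\Delta_k>0$. Any three vectors satisfy

$$2(s^Te)(g^Te)\le(\|s\|\|g\|+s^Tg)\|e\|^2,$$

as one sees from the eigenvalues of $sg^T+gs^T$. Combining this with $g_k^Te_k\ge\Delta_k$, (9) and (3), we get

$$2s_k^Te_k\le P\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\,\|e_k\|^2 .$$

Since $(1+Px)(1-x)^P\le1$ on $[0,1]$, it follows that

$$\|e_{k+1}\|^2\Delta_{k+1}^P\le\|e_k\|^2\Delta_k^P+\|s_k\|^2\Delta_0^P .$$

Summing, and using (7) and $\Delta_0\le R^2/(2\lambda)$, gives $\|e_k\|^2\Delta_k^P\lesssim R^{2+2P}$. By (7) again,

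$$\Delta_k-\Delta_{k+1}\gtrsim\frac{\Delta_k^2}{\|e_k\|^2}\gtrsim\frac{\Delta_k^{2+P}}{R^{2+2P}} .$$

So $(R^2/\Delta_k)^{1+P}$ increases by at least a positive constant at each iteration. □

If $\gamma\sqrt c\le1/2$, then (9) gives $\chi\ge(1-\sqrt c)\gamma\sqrt c$. We obtain the following two-sided bound.

**Corollary 1.** *If $C_0\gamma\sqrt c<1$ and $\lambda$ is small enough, then*

$$\sigma(1-\sqrt c)\,\gamma\sqrt c\le p^*\le C_0\,\gamma\sqrt c .$$

The example uses negative values of $\beta_k$. For $c<1/2$ this is unavoidable, because the truncation of [6, 11] removes the loss.

**Theorem 3.** *Let $c<1/2$, and replace $\beta_k$ by $\max\{\beta_k,0\}$ in NCG. Then, for every convex $f$ with a minimizer and all $k\ge1$, we have $F(x_k)-\min F\le CR^2/k$. Here $C$ depends only on the parameters.*

*Proof.* Inequalities (6) and (7) remain valid. Write $d_{k+1}=-g_{k+1}+b_ku_k$, with $u_k=d_k/\|d_k\|$ and $b_k\ge0$. Squaring $d_{k+1}+g_{k+1}$, as Dai and Yuan do in [3], and using (6) gives

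$$b_k^2\le\|d_{k+1}\|^2-(1-2c)\|g_{k+1}\|^2\le\varrho^2\|d_{k+1}\|^2,\qquad \varrho=\sqrt{1-\frac{1-2c}{\Gamma^2}}<1 .$$

Keep the notation of the previous proof, and put $\pi_k=\max\{u_k^Te_k,0\}$. Since $g_k^Te_k\ge0$, we have $\pi_0=0$ and $\pi_{k+1}\le\varrho(\pi_k+\|s_k\|)$. Young's convolution inequality and the Cauchy-Schwarz inequality give

$$\sum_k\pi_k\|s_k\|\le\frac\varrho{1-\varrho}\sum_k\|s_k\|^2 .$$

Hence, by (7),

$$\|e_k\|^2\le R^2+\frac{1+\varrho}{1-\varrho}\sum_i\|s_i\|^2\lesssim R^2 .$$

Thus $\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^2/R^2$, and the assertion follows. □

## 5 Numerical values and comparisons

The experiments in [1] use $\gamma=c=0.02$, $\delta=0.5$, $\sigma=0.8$, $t=1$ and $\lambda=1$. For these $\gamma$ and $c$ we have $\kappa=0.28284\ldots$ and $h^2=3.2\cdot10^{-5}$. Table 2 lists bounds for row II, valid for all $|a-1|\le10^{-4}$. They follow by direct substitution in (10)–(15).

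**Table 2: The ideal blocks for $\gamma=c=0.02$.**

| Quantity | Bound |
|---|---|
| $\lVert z^1\rVert$ | in $[3.414,\,3.416]$ |
| $B$ in the second update | in $[1.002,\,1.003]$ |
| $-z^2$ | in $[3.41,\,3.42]\times[0.99,\,1]$ |
| $m^Tz^2$ | in $[2.41,\,2.43]$ |
| $\bar Q$ | at most $1.01$ |
| $\underline r$ | at least $0.35$ |
| $\omega^T(z^2+Km)$ | at least $2.99$ |
| $\lVert z^3\rVert^2$ | at most $64.2$ |

The first inequality in (12) holds because $0.205>1.01^2/8$, and the other two are immediate. So row II is admissible.

The numbers $\omega^Tw^1$, $\omega^Tw^2$ and $\omega^Tw^3$ exceed $0.09$. By (13) and (15), $\omega^Tw^4\ge2.99/65.3>0.0457$. Since $h<0.00566$, we get $\mu_*>8$, so Theorem 1 applies with $p=1/8$. Also, (9) gives $\chi>0.0096$.

**Corollary 2.** *Let $\gamma=c=0.02$, $\delta=0.5$, $\sigma=0.8$ and $t=1$. For all sufficiently small $\lambda$,*

$$0.0076\le p^*\le0.125 .$$

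For these parameters, NCG can need a number of iterations of order $\epsilon^{-8}$ to reduce the error to $\epsilon R^2/\lambda$, on a problem with $O(\log(1/\epsilon))$ variables. The proximal point method needs $O(1/\epsilon)$ iterations, and so does the truncated method of Theorem 3 for fixed $\lambda$.

## 6 Conclusion

When $\gamma\sqrt c$ and $\lambda$ are small, the convergence theorem of [1] cannot be improved to the dimension-free rate of the proximal point method. For $c\le1/2$ and fixed $\sigma$, the best possible exponent has order exactly $\gamma\sqrt c$. The loss is caused by negative values of $\beta_k$, and for $c<1/2$ truncation removes it.

Two questions remain open. Our bounds do not determine the constant factor in the exponent. Also, the threshold $\lambda_0$ in Theorem 1 is very small, so the lower bound does not cover the value $\lambda=1$ used in the experiments of [1].
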